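# Learning Probabilistic Circuits of Bounded Ambiguity in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a deterministic probabilistic circuit (PC) can be learned in closed form, whatever its depth. Once determinism is dropped, even by mixing several deterministic PCs, the standard method is Expectation-Maximization (EM), which has no global guarantee. We show that the cost of dropping determinism is controlled by the *ambiguity* $k$ of the circuit, the largest number of parse trees of any one assignment. Given a circuit structure of size $s$, of any depth, and samples from any distribution, our algorithm runs in time $\exp(\mathrm{polylog}(sk/\varepsilon))$. Its Hellinger error is at most six times that of the best parameters, plus $\varepsilon$. No rank, separation, mixing or minimum-weight condition is needed. The result covers mixtures of arbitrary deterministic PCs, including mixtures of Markov chains. The algorithm replaces the E-step by a uniformly random guess of the hidden variables, and then recovers a deterministic PC from completed data of which only a $1/k$ fraction may be correct. Its output is a larger circuit with real weights and exact marginals. For statistical-query algorithms, quasi-polynomial time is necessary, and neither the ambiguity bound nor knowledge of the structure can be dropped.

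## 1 Introduction

Probabilistic circuits describe distributions by computation graphs on which marginals can be evaluated exactly (Choi et al., 2020). Their learning theory splits in two, and the regularizers of Liu and Van den Broeck (2021) follow this split. In a *deterministic* PC, each sample reveals which edges generated it, so the maximum-likelihood parameters are ratios of edge counts, called flows. A *non-deterministic* PC is a deterministic PC with hidden variables. It is more expressive, but it is trained by EM, which may stop at a poor local optimum.

However, little is known about what can provably replace EM. Leland and Choi (2026) show that polynomially many samples suffice for non-deterministic PCs. Their algorithm enumerates all completions of the dataset and takes exponential time. Faster algorithms for deep models assume conditions on the unknown parameters. These include rank conditions for hidden Markov models, mixtures of trees and mixtures of Markov chains (Hsu et al., 2012; Anandkumar et al., 2012; Gupta et al., 2016), or separation and mixing conditions (Kausik et al., 2023). The assumption-free algorithms of Feldman et al. (2008) and Chen and Moitra (2019) treat mixtures of $k$ fully factorized distributions, in time exponential in $k$. None of this gives an efficient guarantee for the ensembles of deep deterministic PCs used in practice (Liang et al., 2017; Dang et al., 2020).

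This paper gives a guarantee that depends only on the graph. Suppose that a circuit has $s$ edges and that every assignment has at most $k$ parse trees. For every data distribution $P$, we find in time $\exp(\mathrm{polylog}(sk/\varepsilon))$ a tractable distribution $\mu$ with
$$d(P,\mu)\le 6\min_\theta d(P,p_\theta)+\varepsilon,$$
where $d$ is the Hellinger distance (Theorem 2). Deterministic PCs have $k=1$. A mixture of $k$ deterministic PCs has ambiguity at most $k$, even when the components have different structures and unbounded depth.

The main step is a decoding theorem for deterministic PCs, in which the circuit accounts for only a small fraction of the data and the rest is arbitrary (Theorem 1). Both results concern computational complexity, and we do not propose the algorithm for practical use. The exponent in the polylogarithm is a large constant. The learner is also improper: it returns a real linear combination of PCs rather than parameters for the given graph.

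**Notation.** Logarithms are natural unless marked. For nonnegative functions on a finite set, $d(f,g)=\|\sqrt f-\sqrt g\|_2$. This distance does not increase under marginalization. For distributions, $\mathrm{TV}\le d$ and $d^2\le \mathrm{KL}$. Running times count real arithmetic operations and also bound the number of samples.

## 2 Two Simple Ideas for Replacing EM

EM completes each sample using the current model, so a poor model produces poor completions. We use two ideas that avoid this feedback.

**Random completion.** Complete each sample by choosing one of its parse trees uniformly at random. If the data come from the circuit, the guess is right with probability at least $1/k$. The completed data therefore contain the true distribution over parse trees as a component of weight $1/k$, and this component is a deterministic PC. Recovering it is a problem of list-decodable learning in the sense of Charikar et al. (2017).

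**Local correction.** Suppose a candidate $q$ has roughly the right parameters on the parse trees in some region. We show that, on this region, the true distribution is close to $q$ times the square of a low-degree polynomial. The polynomial can also be made to nearly vanish elsewhere. Given enough candidates to cover the data, the corrections are found by one convex program.

This second idea has several precedents. Gatmiry et al. (2024) alternate between warm starts and low-degree fitting for Gaussian mixtures. Bakshi et al. (2024) grow a cover of quantum product states and expand around its members. Densities given by sums of squares appear in Rudi and Ciliberto (2021) and Loconte et al. (2025), and have been used to learn Gaussian mixtures (arXiv:2612.38154). Our contribution is a way to find the candidates, and to correct them region by region, for circuits of arbitrary depth.

Standard parity examples limit what these ideas can achieve (Kearns et al., 1994; Blum et al., 1994; Mossel and Roch, 2006). A *statistical-query* algorithm sees the data only through expectations of $[-1,1]$-valued functions, each answered within a tolerance $\tau$. If it makes $Q$ queries, call $Q/\tau^2$ its cost.

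**Proposition 1.** *Consider statistical-query algorithms that learn a PC over $n$ variables to total variation below $1/4$, with probability at least $2/3$. Their worst-case cost is*

1. *$n^{\Omega(\log k)}$ for a given structure of size $O(kn)$ and ambiguity $k$, where $2\le k\le 2^{\sqrt n}$;*
2. *$2^{\Omega(n)}$ for a given structure of size $O(n)$ with no bound on ambiguity;*
3. *$2^{\Omega(n)}$ for deterministic PCs of size $O(n)$ whose structure is not given.*

The short proof is recalled in Sec. A.7.

## 3 Background and Motivation

**Definition 1 (Probabilistic circuit).** A PC over $\{0,1\}^n$ is a rooted directed acyclic graph of input, sum and product units. Inputs are indicators of literals. A sum unit takes a convex combination of its children, with weights $\theta$. A product unit multiplies its children. The scope $\phi(a)$ of a unit $a$ is the set of variables below it, and the root has all $n$ variables in its scope. Children of a sum have equal scopes (*smoothness*), and children of a product have disjoint scopes (*decomposability*). The *structure* is the graph without its weights, its size $s$ is its number of edges, and the root computes a distribution $p_\theta$.

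**Definition 2 (Ambiguity).** A *parse tree* $y$ starts at the root and keeps one child of every sum unit it reaches and all children of every product unit it reaches. Its literals spell an assignment $x(y)$. The *ambiguity* of a structure is the largest number of parse trees that spell the same assignment.

Let $r(y)$ be the product of the weights in $y$. Then $p_\theta(x)=\sum_{y:x(y)=x}r(y)$, so the parse tree is the hidden variable of the PC. For non-deterministic PCs, Liu and Van den Broeck (2021) regularize the entropy of $r$ in place of that of $p_\theta$. Ambiguity $k$ ensures that the two differ by at most $\log k$.

We assume that every product has two children and that no sum has a sum as a child. To arrange this, binarize the products, remove unary ones, and merge consecutive sums. The resulting structure has $O(s)$ units, represents every distribution that the original does, and has no larger ambiguity.

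The algorithm works with the following description of parse trees.

**Definition 3 (Choice tree).** In a *choice tree*, each node $u$ has a nonempty set of *options*. A pair $e=(u,c)$ of a node and one of its options is an *edge*. Each edge has an ordered list of at most three child nodes.

An *outcome* of $u$ is a sequence consisting of an option $c$, followed by an outcome of each child of $(u,c)$ in order. Outcomes of the root are simply called outcomes. The nodes and edges that an outcome uses are *active* in it.

A *tree law* $q$ gives each node $u$ a distribution $q_u$ on its options, and sets
$$q(y)=\prod_{(u,c)\text{ active in }y}q_u(c).$$

We write $q^u$ for the induced law on outcomes of $u$. If $u$ is active in $y$, then $y_u$ is the outcome of $u$ inside $y$. Throughout, $N\ge2$ bounds the number of edges, and $h$ bounds the number of nodes on a path from the root. There are at most $2^N$ outcomes.

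A *history* is an initial segment of an outcome. It is *before $u$* if $u$ is the next node to choose an option, and *through $e$* if its last choice is $e$. For a distribution $\nu$ on outcomes, $\nu(z)$ is the probability of starting with the history $z$, and $\nu(\cdot\mid z)$ is the conditional law of the next option.

**Motivation.** One might try to list all tree laws $r$ that have noticeable weight in the data. This is impossible. Let the root choose uniformly among $B$ branches, and let $r_\sigma$ output the bit $\sigma_i$ in branch $i$. The equal mixture of $r_\sigma$ and its complement is the same distribution for every $\sigma\in\{0,1\}^B$. Approximating all these components requires a list of size exponential in $B$.

Yet two candidates, $\sigma=0$ and $\sigma=1$, have between them the right parameters along every outcome. This suggests covering a component piece by piece.

**Definition 4 (Window).** For a target tree law $r$, the *window* of a tree law $q$ is
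$$W_t(q)=\Big\{y:\sum_{u\text{ active in }y}d(r_u,q_u)^2\le t\Big\}.$$

Windows depend on the unknown $r$ and appear only in the analysis.

## 4 Why Is Quasi-Polynomial Time Enough?

We first set up two standard tools (Sec. 4.1). We then decode deterministic PCs from mostly incorrect data (Sec. 4.2) and apply the result to non-deterministic PCs (Sec. 4.3). Full proofs are in Sec. A.

### 4.1 Balancing and Fitting PCs

**Balancing.** The next lemma is the depth reduction of Valiant et al. (1983), stated for parse trees. See Yin and Zhao (2024) for depth reduction in PCs.

**Lemma 1.** *From a structure of size $s$, one can construct a choice tree with $h\le2\log_2n+3$ and $N=(2s)^{O(h)}$, in time $\mathrm{poly}(N)$. Its outcomes are in efficiently computable bijection with the parse trees. For every $\theta$, the distribution $r$ of the parse tree is a tree law.*

**Fitting.** A *polynomial* on outcomes means a polynomial in the indicators $\mathbf 1[e\text{ is active}]$. For a list $\mathcal Q$ of strictly positive tree laws, define the convex cone
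$$\mathcal K(\mathcal Q,D)=\Big\{\sum_{q\in\mathcal Q}q\cdot\sigma_q:\ \sigma_q\text{ is a sum of squares of polynomials of degree at most }D\Big\}.$$
Let $f_q(y)$ be the vector of values of a basis of these polynomials that is orthonormal under $q$. Let $A(y)$ be the block-diagonal matrix with blocks $q(y)f_q(y)f_q(y)^\top$. Then $\sum_yA(y)=I$, and the cone consists of the functions $y\mapsto\operatorname{tr}(MA(y))$ with $M\succeq0$. The total mass of such a function is $\operatorname{tr}M$.

Maximum likelihood over this family is a convex problem. We need its optimality condition, and the known robustness of maximum likelihood over convex families (cf. Baraud and Birgé, 2018).

**Lemma 2.** *Let $A(x)\succeq0$ be $J\times J$ matrices indexed by a finite set, with $\sum_xA(x)=I$. Let $P$ be any distribution on this set, and let $0<\gamma\le1$. With $\mathrm{poly}(J,1/\gamma,\log(1/\delta))$ samples, operations and evaluations of $A$, one can find $M\succ0$ of trace one such that the following holds with probability at least $1-\delta$. Put $\mu=\operatorname{tr}(MA)$. For every $G=\operatorname{tr}(M'A)$ with $M'\succeq0$,*
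$$\sum_{x:\mu(x)>0}P(x)\frac{G(x)}{\mu(x)}\le(1+\gamma)\sum_xG(x).\tag{1}$$
*If $G$ is a distribution, then also $d(P,\mu)\le2d(P,G)+\sqrt\gamma$.*

### 4.2 Decoding Deterministic PCs

**Proposing candidates.** Suppose we have a distribution $\nu$ with $r\le K\nu$ on the outcomes of interest. A sample from $r$ tells $\nu$ which component it is looking at, so the conditionals of $\nu$ along that sample are close to the parameters of $r$. A similar use of a reference sample appears in direct-product decoding (Impagliazzo et al., 2010).

One sample, however, visits only a few nodes. Algorithm 1 therefore builds a history for *every* node by joining reference samples of subtrees. A joined history may leave the region where $\nu$ is reliable, so the algorithm occasionally restarts.

We first round $\nu$. Let $\Lambda$ be the power of two in $[N^2,2N^2)$. At a history $z$, give each option $\lfloor(1-1/N)\nu(c\mid z)\Lambda\rfloor+1$ units of mass $1/\Lambda$. This uses at most $(1-1/N)\Lambda+N\le\Lambda$ units, and the rest go to the first option. The resulting conditionals define a distribution $\bar\nu$ with
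$$\bar\nu(y)\ge(1-1/N)^N\nu(y)\ge\nu(y)/4.\tag{2}$$

> **Algorithm 1: Proposing a tree law**
>
> **Input:** a strictly positive distribution $\nu$ on outcomes.
> **Output:** the tree law $q$ set by Build(root, empty history).
>
> Build$(u,z)$ sets $q_u\leftarrow\bar\nu(\cdot\mid z)$. Then, for each option $c$ of $u$:
>
> 1. Set $z'\leftarrow zc$.
> 2. With probability $1/N$, *restart*: replace $z'$ by a fresh history through $(u,c)$. Draw it by running $\bar\nu$ from the root while forcing the edges on the path to $(u,c)$, including $(u,c)$.
> 3. For each child $v$ of $(u,c)$ in order, call Build$(v,z')$. Then draw a *reference* outcome of $v$ by continuing $\bar\nu$ from $z'$, and append it to $z'$.

**Lemma 3.** *Let $r$ be any tree law, $K\ge1$ and $0<\eta\le1/2$. Put*
$$\ell=\log(4K/\eta),\qquad t=24h\ell,\qquad\kappa=210h^3\ell(\ell+\log N).$$
*The output $q$ of Algorithm 1 satisfies*
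$$r\big(\{y:\ r(y)\le K\nu(y)\ \text{ and }\ \Pr_q[y\in W_t(q)]<e^{-\kappa}\}\big)<\eta.$$

*Proof idea.* Suppose this set has mass at least $\eta$, and let $\pi$ be $r$ conditioned on it. Consider an ideal run that draws references from $\pi$ and restarts whenever a history makes an option less likely than the flows of $\pi$ predict. The ideal run covers half of $\pi$ on average. Along a typical outcome of $\pi$, it differs from the real run by little in KL divergence, which gives a contradiction. Details are in Sec. A.3.

**Correcting candidates.** We next show that the cone approximates $r$ on all the windows at once.

**Lemma 4.** *Let $r$ be a tree law, $t\ge1$ and $0<\eta\le1/2$. Let $\mathcal Q$ be a nonempty list of tree laws whose parameters are positive multiples of $1/\Lambda$. There is a degree $D=(t+\log(N|\mathcal Q|/\eta))^{O(1)}$, depending only on these quantities, for which some set $U\supseteq\bigcup_{q\in\mathcal Q}W_t(q)$ and some $G\in\mathcal K(\mathcal Q,D)$ satisfy*
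$$d(G,r\mathbf 1_U)^2\le\eta.$$

*Proof idea.* Inside a window, a truncated expansion approximates $\sqrt{r/q}$. Outside, that expansion can be enormous. But a slightly enlarged window is recognized by a constant-depth Boolean circuit in the random bits of $q$. By the theorem of Linial et al. (1993), its indicator has a low-degree approximation accurate enough to suppress the expansion outside. Details are in Sec. A.4.

Algorithm 2 alternates the two steps from the leaves to the root. Multiplying the children's models cubes the domination factor, and refitting restores it. We allow the data to contain a symbol $\bot$ that is not an outcome, and set $A(\bot)=0$.

> **Algorithm 2: Decoding**
>
> **Input:** a choice tree, samples from $P$, and $w,\varepsilon\in(0,1)$.
>
> Set $\eta=\varepsilon^2/(6N)$ and $K=32/(w\eta)$. Take $t,\kappa$ from Lemma 3 with $NK^3$ in place of $K$. For each node $u$, children before parents:
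>
> 1. Let $\nu_u$ choose a uniformly random option of $u$, and then draw from $\mu_v$ independently for each child $v$ of that option.
> 2. Let $\mathcal Q_u$ list the outputs of $\lceil e^\kappa(N+\log(400N))\rceil$ independent runs of Algorithm 1 on $\nu_u$. Take $D$ from Lemma 4.
> 3. Map each fresh sample $y$ to $y_u$ if $u$ is active, and to $\bot$ otherwise. Fit $\mu_u\in\mathcal K(\mathcal Q_u,D)$ to these data by Lemma 2, with $\gamma=1$ and $\delta=1/(400N)$.
>
> **Output:** $D$ and the list $\mathcal Q$ of the root.

**Theorem 1.** *Algorithm 2 runs in time $\exp\big((h+\log(N/(w\varepsilon)))^{O(1)}\big)$. For every distribution $P$ and every tree law $r$, with probability at least $0.995$ there are a set $U$ and a function $G\in\mathcal K(\mathcal Q,D)$ such that*
$$d(G,r\mathbf 1_U)\le\varepsilon\qquad\text{and}\qquad r\big(\{y:P(y)\ge w\,r(y)\}\setminus U\big)\le\varepsilon^2.$$

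In particular, if $r$ is a component of $P$ with weight $w$, the cone contains a function within $2\varepsilon$ of $r$, whatever the rest of $P$ is.

### 4.3 Learning Non-Deterministic PCs

The full learner completes each sample with a uniformly random parse tree, or with $\bot$ if there is none. It runs Algorithm 2 on the completed data and sums the hidden variables out of the resulting cone. It then applies Lemma 2 once more, to fresh uncompleted samples.

**Theorem 2.** *There are an absolute constant $C$ and a randomized algorithm with the following guarantee. The input is a structure of size $s$, a bound $k$ on its ambiguity, $\varepsilon\in(0,1/2)$, and samples from an arbitrary distribution $P$ on $\{0,1\}^n$. In time $\exp(O(\log^C(sk/\varepsilon)))$, the algorithm outputs a distribution $\mu$ such that, with probability at least $0.99$,*
$$d(P,\mu)\le6\min_\theta d(P,p_\theta)+\varepsilon.$$
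*The output is given as a real linear combination of PCs, so all its marginals can be computed exactly within the same time bound.*

Besides mixtures, the theorem covers hidden variables that change over time. For example, a hidden Markov model of length $n$ with $B$ states and at most $R$ changes of state has ambiguity at most $(nB)^{R+1}$. It is learnable in quasi-polynomial time whenever $R$ is polylogarithmic.

For a guarantee on test log-likelihood, we apply the softening of Liu and Van den Broeck (2021) to the output. Let $T_\beta\mu$ be the law of a sample from $\mu$ after each bit is flipped independently with probability $1-\beta$. This changes only the input units.

**Corollary 1.** *If $P=p_\theta$ for some $\theta$, one can obtain $\mathrm{KL}(P\,\|\,T_\beta\mu)\le\varepsilon$, for a suitable $\beta$, with the time bound and success probability of Theorem 2.*

Finally, the completions need not be uniform. In latent variable distillation they are proposed by another model (Liu et al., 2023). Very weak proposals suffice, even when the ambiguity is exponential.

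**Corollary 2.** *Take any structure, and suppose completions are drawn from a proposal $a(y\mid x)$. Let $\theta$ have parse-tree distribution $r$, and suppose that*
$$\Pr_{y\sim r}\big[\,r(y)/p_\theta(x(y))>k\cdot a(y\mid x(y))\,\big]\le\xi.$$
*Then the learner achieves $d(P,\mu)\le6d(P,p_\theta)+4\sqrt\xi+\varepsilon$, with the time bound and success probability of Theorem 2, counting each proposal as one step.*

## 5 Conclusions

Efficient learning of PCs extends well beyond determinism. Every given structure with quasi-polynomial ambiguity can be learned agnostically in quasi-polynomial time, at any depth and with no conditions on its parameters. Two questions remain. Can the output be a PC with nonnegative weights? And can the dependence on $\log k$ in the exponent be made linear, as in the lower bound of Proposition 1?

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

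Nodes of the choice tree are labeled by *regions* of two kinds.

- The region $\langle a\rangle$ is the set of parse trees rooted at unit $a$. Its *span* is $|\phi(a)|$.
- The region $\langle a,b\rangle$ is the set of partial parse trees rooted at $a$ that reach $b$ and leave only $b$ unexpanded. Its span is $|\phi(a)|-|\phi(b)|$.

The root is labeled by the region of all parse trees. We now describe the options of a region of span $m$.

• **Base cases.** If $\langle a\rangle$ has span one, then $a$ is an input or a sum of inputs. Its parse trees are its options, and they have no children. If a nonempty $\langle a,b\rangle$ has span zero, it expands no product unit. It then has a single element, which is its only option.

• **Region $\langle a\rangle$ with $m\ge2$.** In a parse tree, the units with more than $m/2$ variables form a path from the root. This path ends at a product unit $g$ whose children $g_1,g_2$ each have at most $m/2$ variables. The option is $g$, with children $\langle a,g\rangle$, $\langle g_1\rangle$ and $\langle g_2\rangle$. All three have span at most $m/2$.

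• **Region $\langle a,b\rangle$ with $m\ge1$.** The path from $a$ to $b$ contains a unique product unit $g$, with child $g_1$ on the path and other child $g_2$, such that
$$|\phi(a)|-|\phi(g)|\le m/2<|\phi(a)|-|\phi(g_1)|.$$
The option is $g$. It determines $g_1$ as the child whose scope contains $\phi(b)$. The children of the option are $\langle a,g\rangle$ and $\langle g_1,b\rangle$, of span at most $m/2$, and $\langle g_2\rangle$, of span at most $m$.

Keep only the options that occur in some element of the region. In both recursive cases, the condition on $g$ involves only scopes. Hence any elements of the three child regions join to an element of the parent region with option $g$. By induction, outcomes correspond bijectively to parse trees.

The span halves at least every two levels, so $h\le2\log_2n+3$. Each node has $O(s)$ options, which gives the bound on $N$.

Finally, let $Z_u$ be the total weight of the elements of region $u$. Weights multiply when elements are joined. So $r$ is the tree law with $r_u(c)=\prod_vZ_v/Z_u$, where $v$ ranges over the children of $(u,c)$. In the base cases, $r_u$ is proportional to the weights of the elements. Nodes with $Z_u=0$ are never reached and can be given any distribution. ∎

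### A.2 Proof of Lemma 2

We use the conditional-gradient method for semidefinite programs (Hazan, 2008). Put $\alpha=\gamma/5$ and $\hat A=A/\operatorname{tr}A$. In the expectations below, points with $A(x)=0$ contribute zero. For $M\succeq\alpha I/J$ of trace one, define
$$\Phi(M)=\mathbb E_P\log\operatorname{tr}(M\hat A),\qquad\Gamma(M)=\nabla\Phi(M)=\mathbb E_P\frac{\hat A}{\operatorname{tr}(M\hat A)}.$$
Since $\operatorname{tr}(M\hat A)\in[\alpha/J,1]$, we have $\Phi\in[-\log(J/\alpha),0]$. Also $\operatorname{tr}(M\Gamma(M))\le1$.

Start at $M=I/J$. In each round, estimate $\Gamma(M)$ to spectral error $\alpha$ from fresh samples. The entries being averaged are bounded by $J/\alpha$, so polynomially many samples suffice by Hoeffding's inequality. If the largest eigenvalue of the estimate is at most $1+4\alpha$, stop. Then $\Gamma(M)\preceq(1+\gamma)I$, which implies (1).

Otherwise, a unit top eigenvector $v$ of the estimate satisfies $v^\top\Gamma(M)v>1+3\alpha$. Put $M^\circ=(1-\alpha)vv^\top+\alpha I/J$. On the segment from $M$ to $M^\circ$, the initial derivative of $\Phi$ is at least $(1-\alpha)(1+3\alpha)-1\ge\alpha$. Its second derivative is at least $-(J/\alpha)^2$. Moving a fraction $\alpha^3/J^2$ of the way therefore increases $\Phi$ by at least $\alpha^4/(2J^2)$. So there are polynomially many rounds, and a union bound covers all the estimates.

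For the last claim, let $f=\sqrt{PG}$, which vanishes wherever $\mu$ does. By (1),
$$d(f,\mu)^2\le\sum_{\mu>0}\frac{(f-\mu)^2}{\mu}\le\gamma+2-2\sum\sqrt{PG}=\gamma+d(P,G)^2.$$
At every point, $f$ lies between $P$ and $G$. Hence $d(P,f)\le d(P,G)$, and the triangle inequality completes the proof. ∎

### A.3 Proof of Lemma 3

Suppose the set in the statement has $r$-mass at least $\eta$. Let $\pi$ be $r$ conditioned on this set. We will show that
$$\Pr_{y\sim\pi,\;q}[y\in W_t(q)]\ge e^{-\kappa},\tag{3}$$
with $y$ and $q$ independent. This contradicts the definition of the set.

By (2), we have $\pi\le r/\eta$ and $\pi\le e^\ell\bar\nu$ on outcomes, and hence on histories. Let $\pi(u)$ and $\pi(e)$ be the probabilities under $\pi$ that $u$ and $e$ are active. Ignore nodes and edges for which these are zero.

Define the tree law $\bar r$ by $\bar r_u(c)=\pi((u,c))/\pi(u)$. These ratios of flows maximize $\mathbb E_\pi\log q(y)$ over tree laws $q$. Therefore
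$$\mathrm{KL}(\pi\|\bar r)\le\mathrm{KL}(\pi\|r)\le\ell,\qquad\mathrm{KL}(\pi\|\bar\nu)\le\ell.\tag{4}$$

**The ideal run.** Let $z_u$ be the history with which Build is called at $u$. The ideal run still sets $q_u=\bar\nu(\cdot\mid z_u)$, but differs from Algorithm 1 in three ways.

- References are drawn by continuing $\pi$ instead of $\bar\nu$.
- A restart occurs at $e=(u,c)$ exactly when $\pi(c\mid z_u)<\frac h{h+1}\bar r_u(c)$.
- A restart at $e$ draws the history $z$ through $e$ with probability $\pi(z)/\pi(e)$.

Every history produced has positive $\pi$-probability, so the run is well defined. Write $\Pr^*$ and $\mathbb E^*$ for its law.

**Step 1: ideal histories are dominated by true histories.** We claim that for every history $z$ before $u$,
$$\Pr{}^*[z_u=z]\le3h\,\frac{\pi(z)}{\pi(u)}.\tag{5}$$
At the root, this holds with factor $1$ in place of $3h$. Suppose it holds at $u$ with factor $C_u$, and let $e=(u,c)$.

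The probability of reaching $zc$ without a restart at $e$ is zero unless $\bar r_u(c)\le(1+1/h)\pi(c\mid z)$. In that case it is at most
$$C_u\frac{\pi(z)}{\pi(u)}\le(1+1/h)\,C_u\frac{\pi(zc)}{\pi(e)}.$$
Restarts add at most $\pi(zc)/\pi(e)$.

The history of each child $v$ of $e$ extends this history by draws from the conditionals of $\pi$, and $\pi(v)=\pi(e)$. So the bound holds at $v$ with factor $(1+1/h)C_u+1$. After at most $h-1$ such steps, the factor is at most $\sum_{i<h}(1+1/h)^i\le3h$. This proves (5).

Let $\sigma$ be any of $r,\bar r,\bar\nu$, and write $\Delta_\sigma(z)=\mathrm{KL}(\pi(\cdot\mid z)\,\|\,\sigma(\cdot\mid z))$. By (5), the chain rule and (4),
$$\sum_u\pi(u)\,\mathbb E^*\Delta_\sigma(z_u)\le3h\sum_z\pi(z)\Delta_\sigma(z)=3h\,\mathrm{KL}(\pi\|\sigma)\le3h\ell.\tag{6}$$
Here $z$ ranges over incomplete histories.

**Step 2: the ideal run covers half of $\pi$.** The triangle inequality and $d^2\le\mathrm{KL}$ give
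$$d(r_u,q_u)^2\le2\Delta_r(z_u)+2\Delta_{\bar\nu}(z_u).$$
Draw $y\sim\pi$ independently of the run. By (6),
$$\mathbb E^*\sum_{u\text{ active in }y}d(r_u,q_u)^2\le12h\ell=t/2.$$
Markov's inequality gives $\Pr^*[y\in W_t(q)]\ge1/2$.

**Step 3: few active edges restart.** If $(u,c)$ restarts, then
$$\Big(\sqrt{\bar r_u(c)}-\sqrt{\pi(c\mid z_u)}\Big)^2\ge\frac{\bar r_u(c)}{4(h+1)^2}\ge\frac{\bar r_u(c)}{16h^2}.$$
Put $\rho_e=\pi(e)\Pr^*[e\text{ restarts}]$. Since $\pi(e)=\pi(u)\bar r_u(c)$, inequality (6) gives
$$R:=\sum_e\rho_e\le16h^2\sum_u\pi(u)\,\mathbb E^*\Delta_{\bar r}(z_u)\le48h^3\ell.$$

**Step 4: the two runs are close along $y$.** Let $\omega$ record the restart decision and any fresh history at each edge active in $y$, together with the reference of each active non-root node. This record determines $z_u$ for every active $u$, and hence whether $y\in W_t(q)$.

Given $y$, in either run, each draw in $\omega$ depends only on earlier draws in $\omega$. We can therefore bound the divergence of the ideal law of $(y,\omega)$ from its real law by the chain rule. There are three contributions.

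• *References.* By (5), the reference of $v$ contributes at most $3h\sum_z\pi(z)\Delta_{\bar\nu}(z)$, where $z$ ranges over histories before nodes in the subtree of $v$. Each node lies in at most $h$ such subtrees. The total is at most $3h^2\ell$.

• *Restart decisions.* The ideal decision is determined by the history. A restart costs $\log N$. A non-restart costs $-\log(1-1/N)\le2/N$. The total is at most $R\log N+2$.

• *Fresh histories.* Forcing an edge removes a factor that is at most one. So a real restart at $e$ draws $z$ with probability at least $\bar\nu(z)\ge e^{-\ell}\pi(z)$. An ideal restart thus costs at most $\ell+\log(1/\pi(e))$. Using $\rho_e\le\pi(e)$ and $\rho\log(1/(N\rho))\le1/N$, the total is at most
$$\sum_e\rho_e\big(\ell+\log(1/\rho_e)\big)\le R(\ell+\log N)+1.$$

Since $\ell>2$, the three contributions sum to at most $\kappa_0=100h^3\ell(\ell+\log N)$.

If an event has probability $a$ under one law and $b$ under another, their KL divergence is at least $a\log(1/b)-\log2$. Apply this to the event $y\in W_t(q)$, for which $a\ge1/2$ by Step 2. We obtain $b\ge e^{-2\kappa_0}/4\ge e^{-\kappa}$, which is (3). ∎

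### A.4 Proof of Lemma 4

We use two results on Boolean circuits with NOT gates and unbounded fan-in AND and OR gates.

- **Approximate majority (Ajtai, 1983).** There are constant-depth circuits of polynomial size that output $1$ when at least $2/3$ of their inputs are $1$, and output $0$ when at most $1/3$ are.
- **Low-degree approximation (Linial et al., 1993).** Let $g$ be computed by a circuit of size $S$ and depth $j$, and let $0<\alpha\le1/2$. There is a real polynomial $f$ of degree $O(\log(S/\alpha))^j$ with $\mathbb E(f-g)^2\le\alpha$ under uniform inputs.

Fix $q\in\mathcal Q$, and write $H_u=d(r_u,q_u)^2$ and $H(y)=\sum_{u\text{ active in }y}H_u$. Put $\lambda=\frac12\sqrt{\eta/|\mathcal Q|}$.

**Step 1: windows have constant-depth relaxations.** Form a random set of nodes by including each $u$ independently with probability $1-e^{-H_u/(4t)}$. It misses all nodes active in $y$ with probability $e^{-H(y)/(4t)}$. This exceeds $3/4$ on $W_t(q)$ and is below $1/4$ outside $W_{8t}(q)$.

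Apply Hoeffding's inequality and a union bound over the at most $2^N$ outcomes. We obtain $O(N)$ fixed sets such that the fraction missing all active nodes is at least $2/3$ on $W_t(q)$ and at most $1/3$ outside $W_{8t}(q)$. Approximate majority then defines a set $W'(q)$ with
$$W_t(q)\subseteq W'(q)\subseteq W_{8t}(q).$$
It is recognized from the edge indicators in constant depth and size $\mathrm{poly}(N)$.

Do this for every member of the list, and define
$$U_q=W'(q)\setminus\bigcup_{q'\text{ earlier than }q}W'(q'),\qquad U=\bigcup_qU_q.$$
The sets $U_q$ are disjoint, and $U$ contains every window $W_t(q)$. Each $U_q$ is recognized in constant depth and size $\mathrm{poly}(N,|\mathcal Q|)$.

**Step 2: expansion inside a window.** For complex $\zeta$, let
$$F_\zeta(y)=\prod_{(u,c)\text{ active in }y}\Big(\sqrt{q_u(c)}+\zeta\big(\sqrt{r_u(c)}-\sqrt{q_u(c)}\big)\Big).$$
Thus $F_1=\sqrt r$. When $|\zeta|=2$, the squared moduli of the factors at node $u$, summed over its options, equal
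$$1-H_u\operatorname{Re}\zeta+4H_u\le e^{6H_u}.$$
Induction on the tree gives $\sum_y|F_\zeta(y)|^2e^{-6H(y)}\le1$. Since $H\le8t$ on $U_q$, we get $\|F_\zeta\mathbf 1_{U_q}\|_2\le e^{24t}$. By Cauchy's integral formula, the coefficient of $\zeta^j$ in $F_\zeta\mathbf 1_{U_q}$ has norm at most $e^{24t}2^{-j}$.

The coefficients of $F_\zeta$ up to order $D_0$ sum to $\sqrt q\,\psi_q$, where
$$\psi_q(y)=\sum_{|T|\le D_0}\ \prod_{e=(u,c)\in T}\Big(\sqrt{r_u(c)/q_u(c)}-1\Big)\mathbf 1[e\text{ is active in }y]$$
and $T$ ranges over sets of edges. This is a polynomial of degree at most $D_0$. Choose $D_0=O(t+\log(1/\lambda))$ so that
$$\big\|(\sqrt q\,\psi_q-\sqrt r)\mathbf 1_{U_q}\big\|_2\le e^{24t}2^{-D_0}\le\lambda.\tag{7}$$
Since $q_u(c)\ge1/\Lambda$, on all outcomes we also have
$$|\psi_q|\le(1+N\sqrt\Lambda)^{D_0}\le(2N^2)^{D_0}.\tag{8}$$

**Step 3: suppression outside the window.** Generate $y\sim q$ by giving every node $\log_2\Lambda$ independent uniform bits, which select its option. The event that $u$ selects $c$ is an OR of at most $\Lambda$ conjunctions of these bits or their negations. An edge is active exactly when it and all edges on its path from the root are selected.

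By Step 1, $\mathbf 1_{U_q}(y)$ is therefore a constant-depth circuit of size $\mathrm{poly}(N,|\mathcal Q|)$ in uniform bits. Low-degree approximation gives a polynomial $f$ in these bits with
$$\mathbb E(f-\mathbf 1_{U_q})^2\le\lambda^2(2N^2)^{-2D_0}.\tag{9}$$
Its degree is $D_1=(t+\log(N|\mathcal Q|/\eta))^{O(1)}$.

Let $\bar f_q(y)=\mathbb E[f\mid y]$. By Jensen's inequality, $\bar f_q$ also satisfies (9).

Given $y$, the bits of different nodes remain independent. The conditional mean of a function of the bits of $u$ depends only on whether $u$ is active and, if so, on its option. It is thus an affine function of the indicators of the edges of $u$. Each monomial of $f$ involves at most $D_1$ nodes, so $\bar f_q$ has degree at most $D_1$ in the edge indicators.

**Step 4: assembling the pieces.** By (7), (8) and (9),
$$\big\|\sqrt q\,\psi_q\bar f_q-\sqrt r\,\mathbf 1_{U_q}\big\|_2\le\big\|\sqrt q\,\psi_q(\bar f_q-\mathbf 1_{U_q})\big\|_2+\lambda\le2\lambda.$$
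Set $D=D_0+D_1$ and $G=\sum_qq\,(\psi_q\bar f_q)^2\in\mathcal K(\mathcal Q,D)$.

At each outcome, $\sqrt G$ is the Euclidean norm of the vector $(\sqrt q\,\psi_q\bar f_q)_q$. Since the $U_q$ are disjoint, $\sqrt{r\mathbf 1_U}$ is the norm of $(\sqrt r\,\mathbf 1_{U_q})_q$. The reverse triangle inequality gives $d(G,r\mathbf 1_U)^2\le4\lambda^2|\mathcal Q|=\eta$. ∎

### A.5 Proof of Theorem 1

Every $\mu_u$ is strictly positive, because $M\succ0$ and the polynomial space contains the constants. So Algorithm 1 is always applicable.

Fix a node $u$ and condition on all earlier steps. Consider the outcomes of $u$ that lie in the window of one proposal with probability at least $e^{-\kappa}$. By the choice of list size, all of them are covered by $\mathcal Q_u$, except with probability $1/(400N)$. The fit fails with probability at most $1/(400N)$ as well. So with probability at least $0.995$, no failure occurs at any node. Assume this from now on.

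Lemmas 3 and 4 give a set $U_u$ and a function $G_u\in\mathcal K(\mathcal Q_u,D)$ with
$$r^u\big(\{r^u\le NK^3\nu_u\}\setminus U_u\big)\le\eta,\qquad d(G_u,r^u\mathbf 1_{U_u})^2\le\eta.\tag{10}$$
In particular, the mass of $G_u$ is at most $(1+\sqrt\eta)^2\le4$.

Let $S=\{y:P(y)\ge w\,r(y)\}$, and define
$$B_u=\{y\in S:\ u\text{ is active in }y\text{ and }r^u(y_u)>K\mu_u(y_u)\}.$$
Consider $y\in S$ in which $u$ is active, and which lies in no $B_v$ for a child $v$ of an edge of $u$. There are at most $N$ options, and each has at most three children. Hence $r^u(y_u)\le NK^3\nu_u(y_u)$.

Among these $y$, we exclude three events. Recall that under $r$, given that $u$ is active, $y_u$ has law $r^u$.

1. *$y_u\notin U_u$.* This has $r$-mass at most $\eta$, by (10).
2. *$y_u\in U_u$ and $G_u(y_u)<r^u(y_u)/4$.* At such points, $(\sqrt{G_u}-\sqrt{r^u})^2\ge r^u/4$. The $r$-mass is at most $4\eta$, by (10).
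3. *$G_u(y_u)>K\mu_u(y_u)/4$.* By (1) and Markov's inequality, this has $P$-mass at most $32/K$. Its $r$-mass inside $S$ is at most $32/(wK)=\eta$.

Outside these events, $r^u(y_u)\le4G_u(y_u)\le K\mu_u(y_u)$, so $y\notin B_u$. It follows that
$$r\Big(B_u\setminus\bigcup_{v\text{ child of an edge of }u}B_v\Big)\le6\eta.$$

Charge each outcome in some $B_u$ to a lowest such node $u$. The union of the $B_u$ over non-root nodes then has mass at most $6(N-1)\eta$. Take $U$ and $G$ from the root. Any other outcome of $S\setminus U$ belongs to event 1 at the root. Therefore $r(S\setminus U)\le6N\eta=\varepsilon^2$. Also $d(G,r\mathbf 1_U)\le\sqrt\eta\le\varepsilon$.

The running time is bounded in Sec. B. ∎

### A.6 Proofs of Theorem 2 and Its Corollaries

**Theorem 2.** We prove the bound with $13\varepsilon$ in place of $\varepsilon$, which suffices after rescaling.

Fix optimal parameters $\theta$. Write $p=p_\theta$ and $\mathrm{OPT}=d(P,p)$, and let $r$ be the tree law from Lemma 1. Let $P'$ be the distribution of the completed data, so that $P'(y)\ge P(x(y))/k$. Run Algorithm 2 on $P'$ with $w=\varepsilon^2/k$, and put $S=\{y:P'(y)\ge w\,r(y)\}$.

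Let $E=\{x:P(x)<\varepsilon^2p(x)\}$. Since $p(x(y))\ge r(y)$, every $y$ with $x(y)\notin E$ belongs to $S$. Hence
$$\sqrt{r(S^c)}\le\|\sqrt p\,\mathbf 1_E\|_2\le\mathrm{OPT}+\|\sqrt P\,\mathbf 1_E\|_2\le\mathrm{OPT}+\varepsilon.\tag{11}$$
Theorem 1 gives $G$ in the output cone with
$$d(G,r)\le\varepsilon+\sqrt{r(U^c)}\le\mathrm{OPT}+3\varepsilon.$$

If $G=0$, then $\mathrm{OPT}+3\varepsilon\ge1$, and every distribution meets the required bound. Otherwise, normalize $G$ to a distribution $g$. We have $d(g,G)=\big|1-\|\sqrt G\|_2\big|\le d(G,r)$, so $d(g,r)\le2\,\mathrm{OPT}+6\varepsilon$. The marginal $g_X$ of $g$ on assignments thus satisfies
$$d(P,g_X)\le3\,\mathrm{OPT}+6\varepsilon.$$

The matrices $A_X(x)=\sum_{y:x(y)=x}A(y)$ are positive semidefinite and sum to $I$, and $g_X$ belongs to the family they define. Apply Lemma 2 to them and to $P$, with $\gamma=\varepsilon^2$ and $\delta=0.005$. This gives
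$$d(P,\mu)\le2d(P,g_X)+\varepsilon\le6\,\mathrm{OPT}+13\varepsilon.$$
The total failure probability is at most $0.01$. The form of the output and the running time are established in Sec. B. ∎

**Corollary 1.** Put $\zeta=(\varepsilon/(4n))^4$ and $\beta=1-\zeta$, and run Theorem 2 with accuracy $\zeta$. Then $\tilde\mu=T_\beta\mu$ satisfies $\tilde\mu\ge\zeta^n$ and $\mathrm{TV}(P,\tilde\mu)\le(n+1)\zeta$.

Where $P>\tilde\mu$, we have $P\log(P/\tilde\mu)\le(P-\tilde\mu)(1+\log(P/\tilde\mu))$. The other terms of the divergence are nonpositive. Therefore
$$\mathrm{KL}(P\|\tilde\mu)\le(n+1)\zeta\big(1+n\log(1/\zeta)\big)\le4n^2\sqrt\zeta\le\varepsilon.\qquad∎$$

**Corollary 2.** Repeat the proof of Theorem 2 with the given $\theta$. Now $P'(y)=P(x(y))\,a(y\mid x(y))$. An outcome belongs to $S$ unless $x(y)\in E$ or it lies in the exceptional event of mass at most $\xi$. So (11) gains an additive term $\sqrt\xi$. The rest of the proof multiplies this term by four. ∎

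### A.7 Proof of Proposition 1

For nonempty $T\subseteq\{1,\dots,n\}$, let $P_T$ be uniform on the strings with even parity on $T$. Two distinct such distributions are at total variation $1/2$.

Consider a family of $F$ sets $T$, and answer every query $f$ with its mean under the uniform distribution. For $P_T$, this answer has error $|\hat f(T)|$. By Parseval's identity, the error exceeds $\tau$ for at most $1/\tau^2$ sets. The output is within distance less than $1/4$ of at most one $P_T$. Averaging over the family, success with probability $2/3$ requires $Q/\tau^2+1\ge2F/3$.

For item 1, take all sets of size $j=\lfloor\log_2k\rfloor+1$. Each $P_T$ is a mixture of $2^{j-1}\le k$ product distributions, and $F=\binom nj=n^{\Omega(\log k)}$.

For items 2 and 3, take all nonempty sets. Each $P_T$ has a deterministic PC of size $O(n)$ that tracks the parity on $T$. The two-state chain that allows every combination of state, output bit and next state represents all of them on one structure. ∎

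## B Method Details

**Completing samples.** A forward pass with all sum weights set to one counts the parse trees of $x$ below each unit. A backward pass that chooses children in proportion to these counts draws a uniform parse tree. Lemma 1 converts it to an outcome.

**Computing with the cone.** Let $T$ be a set of edges, and let $\bar T$ add all edges on their paths from the root. If $\bar T$ contains two options of one node, the edges of $T$ are never all active. Otherwise,
$$q(y)\,\mathbf 1[\text{all of }T\text{ is active in }y]=\Big(\prod_{(u,c)\in\bar T}q_u(c)\Big)\,q^{\bar T}(y),$$
where $q^{\bar T}$ is the tree law obtained from $q$ by forcing the options in $\bar T$.

This identity gives the Gram matrix of the monomials, and hence the orthonormal bases. It also writes each entry of $A$, and each fitted $\mu_u$, as a real linear combination of at most $|\mathcal Q|(N+1)^{2D}$ tree laws. Under a tree law, the probability of a history is a product of parameters. So all conditionals needed by Algorithm 1 can be computed exactly.

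**The output circuit.** The marginal of a tree law on assignments is a PC of size $O(N)$. Nodes become sum units and options become product units. The base-case options of span one become literals, and regions of span zero are dropped. All options of a region read the same variables, and the children of an option read disjoint sets of variables. The circuit is therefore smooth and decomposable. It follows that $A_X(x)$ is computable and that the final $\mu$ is a real linear combination of PCs. It is nonnegative and normalized by construction.

**Running time.** Let $L=h+\log(N/(w\varepsilon))$. In Algorithm 2, the quantities $\log K$, $t$, $\kappa$, $\log|\mathcal Q_u|$ and $D$ are all $L^{O(1)}$, and they are the same at every node. Each candidate is stored by its explicit parameters, so evaluation costs do not compound up the tree.

Every step takes time polynomial in $|\mathcal Q_u|(N+1)^D$, and there are at most $N$ nodes. This gives the bound $\exp(L^{O(1)})$ of Theorem 1. In Theorem 2, Lemma 1 gives $L=O(\log^2s+\log(k/\varepsilon))$. The final fit takes time polynomial in $|\mathcal Q|(N+1)^D$ and $1/\varepsilon$, which completes the stated bound.
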